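# Exact risk asymptotics for edge latent positions in random line graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lubberts, Athreya, Park and Priebe showed that a projected spectral embedding of the line graph of a dense stochastic blockmodel estimates the edge latent positions with Frobenius error $O(n^{-1/4})$, provided the vertex clusters are known. We determine the error of this embedding exactly to first order, whenever the degree scale $d$ diverges, and simultaneously for all asymptotically correct clusterings. The squared error is an explicit multiple of $1/d$ plus an explicit linear function of the confusion matrix. We then show that the embedding is far from optimal. We find the local minimax risk with its sharp constant. It is the sum of a term of order $1/(nd)$ and a term of order $d^{-1/2}e^{-Jd}$, where $J$ is a Chernoff–Hellinger divergence. A polynomial-time estimator that knows only the number of clusters attains this risk. In dense graphs its Frobenius error has order $n^{-1}$.

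## 1 Introduction

Many questions about a network concern its edges rather than its vertices. To cluster edges, or to combine them with covariates, it helps to represent each edge by a point in a low-dimensional space. The line graph is a natural source of such a representation, since its vertices are the edges of the original graph. It has been used for link communities [6] and temporal edge embeddings [3], and its graph limits are studied in [10].

Lubberts, Athreya, Park and Priebe [15] developed a spectral theory of random line graphs. For a stochastic blockmodel they define a matrix $U$ of edge latent positions. They estimate it by the leading left singular vectors $\hat U$ of $A(L(G))\hat Q$, where $\hat Q$ is built from the true vertex clusters. Their principal estimation result [15, Theorem 4.2] says that for dense graphs, with probability $1-O(1/n)$,

$$\min_{\mathcal O}\|\hat U-U\mathcal O\|_F\le Cn^{-1/4}.$$

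Their experiments also use sparser graphs and estimated clusters, and they leave guarantees for an estimated $\hat Q$ as an open problem. We know of no later improvement of their bound, and of no lower bound for this problem.

We improve the theorem in two steps. First, we find the true error of their estimator. It has order $n^{-1/2}$ in dense graphs, and order $d^{-1/2}$ when degrees have order $d$. We obtain the constant and the exact cost of clustering errors. The result is uniform over clusterings, so these may be computed from the same graph by any method.

Second, we find the best error that any estimator can achieve, again with the constant, and we attain it without knowing the clusters. In dense graphs the optimal error has order $n^{-1}$. In graphs of logarithmic degree it is still polynomially small, whereas the error of $\hat U$ has order $(\log n)^{-1/2}$.

For vertex embeddings, first-order asymptotics of the Frobenius error appear in [16] and minimax lower bounds in [17]. Our second step draws on the community detection literature. The relevant exponent was identified by Abbe and Sandon [1]; see also [18]. Zhou and Li [20] found the prefactor $d^{-1/2}$ in the misclassification rate, and recent work on optimal misclassification includes [14, 19]. We use the Poisson mixture approximation of Amini, Chen, Bickel and Levina [2], the leave-one-out refinement of Gao, Ma, Zhang and Zhou [8], and a standard spectral initialization [4, 13]. Limiting Bayes squared errors at bounded signal-to-noise ratio, a different regime from ours, are computed in [5].

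None of these results gives the risk for $U$. That matrix is indexed by the random edge set, it depends on both the clusters and the connection probabilities, and one uncertain vertex affects all the edges that meet it.

### 1.1 Structure and overview

Section 2 recalls the edge latent positions and relates them to the incidence matrix (Proposition 1). Section 3 gives the error of the projected embedding for an arbitrary clustering (Theorem 3.1). Section 4 constructs the new estimator and states the minimax result (Theorem 4.3). Section 5 lists what remains open. All proofs are in the supplement that follows the references.

### 1.2 Notation

For $G=([n],E)$, let $\hat m=|E|$, let $A$ be the adjacency matrix, and let $D=\operatorname{diag}(d_i)$ hold the degrees. Let $\mathcal B$ be the $n\times\hat m$ incidence matrix. The adjacency matrix $A_L=A(L(G))$ of the line graph satisfies

$$A_L=\mathcal B^T\mathcal B-2I,\qquad \mathcal B\mathcal B^T=D+A.$$

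We write $T_i$ for the $i$th row of a matrix $T$, regarded as a column vector, $T^+$ for the pseudoinverse, and $\operatorname{sym}(T)=T+T^T$. The unit vectors of $\mathbb R^k$ are $e_1,\dots,e_k$. Unmarked norms are Euclidean or spectral.

The number of clusters $k\ge2$ is fixed. Positive constants $c,C$ do not depend on $n$ or on the sparsity. A bound holds *with high probability* if, for any prescribed $a$, it holds with probability at least $1-Cn^{-a}$, where the constants may depend on $a$.

## 2 Stochastic blockmodel line graphs

A labelling $z\in[k]^n$ has cluster sizes $n_r$ and membership matrix $Z$, with $Z_i=e_{z_i}$. Likewise, $Y$ is the membership matrix of a labelling $y$.

**Definition 2.1.** In the stochastic blockmodel $(z,B)$, each pair $\{i,j\}$ is an edge independently with probability $B_{z_iz_j}$. Let $\rho=\rho_n\in[1/n,1]$ and $d=n\rho$. The model is *regular* if $n_r\ge c_0n$ and $c_0\rho\le B_{rs}\le\rho$ for all $r,s$, where $c_0>0$ is fixed.

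The dense setting of [15] is the case $\rho=1$.

The labelling divides the vertex pairs into $\binom{k+1}2$ blocks $\alpha=(r,s)$, $r\le s$. Block $\alpha$ contains $m_\alpha$ pairs, of which $\hat m_\alpha$ are edges. Put

$$x_\alpha=e_r+e_s,\qquad \hat\mu_\alpha=\sqrt{\hat m_\alpha/m_\alpha},\qquad\mu_\alpha=\mathbb E\hat\mu_\alpha .$$

The columns of $\hat Q$ are the indicator vectors in $\mathbb R^E$ of the blocks, scaled to unit length; an empty block gives a zero column. We write $\hat Q_y$ when $y$ replaces $z$, and $Q$ when the complete graph $K_n$ replaces $G$. Let $M=Q^TA(L(K_n))Q$.

**Definition 2.2** ([15]). The *edge latent positions* are the rows of the matrix $U$ of the $k$ leading left singular vectors of $\hat Q\operatorname{diag}(\mu)M\operatorname{diag}(\mu)$. The *loss* of an $\hat m\times k$ matrix $U'$ is

$$\ell(U')=\min_{\mathcal O\text{ orthogonal}}\|U'-U\mathcal O\|_F^2 .$$

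Here and below, ties and degenerate cases are resolved arbitrarily, and $\ell=0$ if $\hat m<k$.

Let $\Pi=UU^T$, and let $\Pi_1$ be the same projection with $\hat\mu$ in place of $\mu$. Let $\Pi_0$ be the projection onto the range of $X=\mathcal B^TZ$. The row of $X$ for an edge in block $\alpha$ is $x_\alpha$.

**Proposition 1.** *In a regular model, with high probability,*

$$\|\Pi_1-\Pi_0\|_F\le C/n,\qquad\|\Pi-\Pi_0\|_F\le Cn^{-1/3}d^{-1/2}.$$

Exact constants require limiting parameters. Fix a probability vector $\pi$ with positive entries and a symmetric $k\times k$ matrix $W$ with entries in $(0,1)$. Define

$$\Theta(\gamma)=\{(z,B):\ |n_r/n-\pi_r|\le\gamma,\ |B_{rs}/\rho-W_{rs}|\le\gamma\ \text{ for all }r,s\}.$$

These models are regular for small $\gamma$. Put $w=W\pi$ and $D_\pi=\operatorname{diag}(\pi)$. Let $\omega_{(r,s)}=\pi_r\pi_sW_{rs}$ for $r<s$, and $\omega_{(r,r)}=\pi_r^2W_{rr}/2$. The positive definite matrix

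$$\Gamma=\sum_\alpha\omega_\alpha x_\alpha x_\alpha^T=\operatorname{diag}(\pi_rw_r)+D_\pi WD_\pi$$

is the limit of $X^TX/(nd)$ as $n\to\infty$ and $\gamma\to0$.

## 3 Spectral embedding with an estimated projection

For $y\in[k]^n$, let $\hat U_y$ hold the $k$ leading left singular vectors of $A_L\hat Q_y$. The estimator analysed in [15] is $\hat U_z$. Rename the classes of $y$ to maximize agreement with $z$, and set

$$\epsilon_{rs}(y)=\frac1n\#\{i:z_i=r,\ y_i=s\},\qquad\epsilon(y)=\sum_{r\ne s}\epsilon_{rs}(y).$$

With $\Omega=\Gamma^{-1}D_\pi\Gamma^{-1}D_\pi\Gamma^{-1}$, define

$$\kappa_1=\sum_{r,s=1}^k\pi_r\pi_sw_rW_{rs}(1-\rho W_{rs})\,(e_r+e_s)^T\Omega(e_r+e_s),\qquad
\beta_{rs}=w_r^3\,(e_r-e_s)^T\Omega(e_r-e_s).$$

**Theorem 3.1.**

*(a) In a regular model, with high probability,*

$$\ell(\hat U_y)\le C\big(d^{-1}+\epsilon(y)\big)\quad\text{simultaneously for all }y\in[k]^n.$$

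*(b) Suppose $d\to\infty$, $\gamma_n\to0$ and $(z,B)\in\Theta(\gamma_n)$. Then*

$$\max_{y:\,\epsilon(y)\le\gamma_n}\left|\frac{\ell(\hat U_y)}{\kappa_1/d+\sum_{r\ne s}\beta_{rs}\epsilon_{rs}(y)}-1\right|\to0\quad\text{in probability.}$$

**Remark 1.** Take $y=z$ and $\rho=1$. Part (a) replaces $n^{-1/4}$ by $n^{-1/2}$ in [15, Theorem 4.2], and part (b) shows that this order is exact. For an estimated clustering, the theorem answers the question in [15]. A consistent clustering costs nothing to first order precisely when it mislabels $o(n/d)$ vertices.

The term $\kappa_1/d$ arises because each row of $A_L\hat Q$ records the neighbour counts of two vertices. These counts fluctuate even when both labels are certain. The next section removes this noise.

## 4 Optimal estimation of edge latent positions

In this section the rows of $W$ are distinct and $d\to\infty$. We do not assume that $W$ is assortative or invertible.

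For positive parameters $\vartheta=((\varpi_r),(\lambda_{rs}))$ and a vector of counts $x$, let $p(x;\vartheta)$ be the probability vector with

$$p_r(x;\vartheta)\propto\varpi_r\prod_se^{-\lambda_{rs}}\lambda_{rs}^{x_s}.$$

A labelling $y$ of a graph gives empirical parameters $\hat\vartheta(y)$. Here $\varpi_r$ is the fraction of vertices labelled $r$, and $\lambda_{rs}$ is their average number of neighbours labelled $s$. Let $\bar d$ denote the average degree.

**Definition 4.1.** The *pilot labelling* $y$ of a graph is computed as follows.

1. Delete the edges meeting the $\lfloor n/\bar d^{\,2}\rfloor$ vertices of largest degree, and take a best rank-$k$ approximation of the resulting adjacency matrix. Cluster its rows by a constant-factor approximation to $k$-means, obtaining $y^0$.
2. Using the original graph, set $y_i=\arg\max_rp_r((AY^0)_i;\hat\vartheta(y^0))$.

**Definition 4.2.** The estimator $\tilde U$ is computed as follows.

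1. For each $i$, compute the pilot labelling $y^{(i)}$ of $G-i$. Rename its classes to agree best with the pilot labelling of $G$.
2. Let $\hat N_i$ count the neighbours of $i$ in each class of $y^{(i)}$. Set $\tilde Z_i=p(\hat N_i;\hat\vartheta(y^{(i)}))$, with the parameters computed in $G-i$.
3. If $\bar d\le\log^2n$, let $\tilde U$ hold the $k$ left singular vectors of $\mathcal B^T\tilde Z$. Otherwise set $\hat z_i=\arg\max_r\tilde Z_{ir}$, and form $\tilde U$ as in Definition 2.2, using $\hat z$ for $z$ and the corresponding $\hat\mu$ for $\mu$.

The risk has two parts. The first comes from the unknown connection probabilities. With $\psi_\alpha=\omega_\alpha x_\alpha^T\Gamma^{-1}x_\alpha$, put

$$\kappa_2=\sum_\alpha\frac{(1-\rho W_\alpha)\,\psi_\alpha(1-\psi_\alpha)}{4\omega_\alpha}.$$

The $\psi_\alpha$ are positive, and they form the diagonal of a projection of rank $k<\binom{k+1}2$. Hence $\kappa_2\asymp1$.

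The second part comes from the unknown labels. Let $\lambda^0_{rs}=d\pi_sW_{rs}$, $\vartheta_0=(\pi,\lambda^0)$ and $p(x)=p(x;\vartheta_0)$. Draw $\zeta\sim\pi$ and, given $\zeta$, independent $\mathsf N_s\sim\text{Poisson}(\lambda^0_{\zeta s})$. Put

$$\mathcal E(d)=\frac1d\,\mathbb E\Big[\|\mathsf N\|_1\,(e_\zeta-p(\mathsf N))^T\Gamma^{-1}(e_\zeta-p(\mathsf N))\Big].$$

Its order follows from the tilting argument of [20], and is governed by the Chernoff–Hellinger divergence of [1],

$$J=\min_{r\ne s}\max_{t\in[0,1]}\sum_u\pi_u\big(tW_{ru}+(1-t)W_{su}-W_{ru}^tW_{su}^{1-t}\big)>0 .$$

**Proposition 2.** *As $d\to\infty$, both $\mathcal E(d)$ and $\mathbb E[1-p_\zeta(\mathsf N)]$ have the exact order $\tau:=d^{-1/2}e^{-Jd}$.*

We can now state the main result.

**Theorem 4.3.** *Suppose that $W$ has distinct rows and $d\to\infty$. Let $\Theta_n=\Theta(n^{-1/3})$ and*

$$\mathcal R_n=\frac{\kappa_2}{nd}+\mathcal E(d).$$

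*Then $\mathbb E\,\ell(\tilde U)=(1+o(1))\mathcal R_n$ uniformly on $\Theta_n$, and*

$$\inf_{U'}\ \sup_{(z,B)\in\Theta_n}\mathbb E\,\ell(U')=(1+o(1))\,\mathcal R_n .$$

*The infimum is over all estimators computed from $G$, including those that know $\pi$, $W$ and $\rho$. If the estimator is also given $z$, the minimax risk is $(1+o(1))\kappa_2/(nd)$.*

Following [15], call an estimator *signal-preserving* if its loss is $O(n^{-c})$ with probability $1-O(n^{-c})$, for some $c>0$.

**Corollary 1.** *In the setting of Theorem 4.3, the following hold.*

*(a) If $\liminf d/\log n>0$, then $\tilde U$ is signal-preserving. Otherwise no estimator is signal-preserving uniformly on $\Theta_n$.*

*(b) The estimator $\hat U_z$ is signal-preserving if and only if $\liminf\log d/\log n>0$.*

*(c) The minimax risks with and without knowledge of $z$ are asymptotically equal if and only if $Jd-\frac12\log d-\log n\to+\infty$.*

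**Remark 2.** Take two equal clusters with $W_{11}=W_{22}=u$ and $W_{12}=v\ne u$, and let $\rho\to0$. Then

$$\kappa_1\to\frac1{u+v}+\frac{u+v}{u^2},\qquad\beta_{12}=\frac{(u+v)^3}{2u^3},\qquad\kappa_2\to\frac1u,\qquad J=\frac{(\sqrt u-\sqrt v)^2}2 .$$

In general, above the threshold in Corollary 1(c), the loss of $\hat U_z$ exceeds the risk of $\tilde U$ by a factor of order $n$. This is so although only $\hat U_z$ uses the true labels.

### 4.1 Computational considerations

The estimator needs $n+1$ pilot labellings and never forms $A_L$. Restricting the $k$-means centres to be data points loses at most a factor of two in the objective. Thus, for fixed $k$, every step can be carried out deterministically in polynomial time. We use the leave-one-out step to obtain independence in the proof, and we have not shown that it can be omitted.

## 5 Discussion

Theorem 3.1 gives the error of the projected line graph embedding and the price of estimating its projection. Theorem 4.3 gives the smallest achievable error, from arbitrarily slowly diverging degrees up to dense graphs.

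Our results keep $k$ fixed and assume that all connection probabilities have the same order. The exact constants require $d\to\infty$. At bounded degree a positive fraction of a vertex's neighbours have uncertain labels, so we do not expect the formula for $\mathcal E(d)$ to persist. It would also be useful to include edge covariates in the weights $p(x;\vartheta)$ and to determine the resulting risk.

## Supplement: proofs

For any matrix $T$ with $n$ rows,

$$\|\mathcal B^TT\|_F^2=\sum_{\{i,j\}\in E}\|T_i+T_j\|^2\le2\sum_id_i\|T_i\|^2. \tag{1}$$

Let $\Pi'$ be a rank-$k$ orthogonal projection whose range contains the columns of $U'$. Put $\ell_0=\frac12\|\Pi'-\Pi\|_F^2=\|(I-\Pi')U\|_F^2$. Then

$$\ell(U')\ge\ell_0,\qquad\text{and}\qquad\ell(U')\le\ell_0+\ell_0^2\quad\text{if }U'^TU'=I. \tag{2}$$

For the first bound, multiply $U'-U\mathcal O$ by $I-\Pi'$. For the second, write $\ell=\sum2(1-\cos\theta_j)$ and $\ell_0=\sum\sin^2\theta_j$ in terms of principal angles, and use $2(1-\sqrt{1-x})\le x+x^2$ on $[0,1]$.

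We use the following result from [12, Theorem 2.1], which extends [7].

**Result 1.** *Let a graph have independent edges with probabilities $p_{ij}$, and let $d_*=n\max p_{ij}$ and $a\ge1$. With probability at least $1-n^{-a}$ the following holds. Choose any set of at most $10n/d_*$ vertices, and reduce the weights of the edges meeting it in any way. If the new adjacency matrix $A'$ has maximal degree $d'$, then $\|A'-\mathbb EA\|\le Ca^{3/2}(\sqrt{d_*}+\sqrt{d'})$.*

Write $N_i=(AZ)_i$ and $\xi_i=N_i-\mathbb EN_i$. Let $\bar\xi_r$ be the average of $\xi_i$ over cluster $r$. Call the vertices of $\mathcal H=\{i:d_i>2d\}$ *hubs*.

**Lemma S.1.** *In a regular model, the following hold with high probability.*

*(i) $|\hat m_\alpha/(m_\alpha B_\alpha)-1|\le n^{-1/3}d^{-1/2}$ for all $\alpha$, and $\|\bar\xi_r\|\le Cn^{-1/3}\sqrt d$ for all $r$.*

*(ii) $\sum_i\|\xi_i\|^j\le Cnd^{j/2}$ for $1\le j\le6$, and $\sum_{i\in\mathcal H}d_i^3\le Cn$. In particular $|\mathcal H|\le Cn/d^3$, and every vertex set $\mathcal M$ satisfies*

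$$\sum_{i\in\mathcal M}d_i\le2d|\mathcal M|+Cn/d^2. \tag{3}$$

*(iii) If $A'$ is obtained by deleting the edges meeting a set of at most $n/d$ vertices that contains $\mathcal H$, then $\|A'-ZBZ^T\|\le C\sqrt d$.*

*Proof.* Since $m_\alpha B_\alpha\asymp nd$, Chernoff's bound gives the first claim of (i) with failure probability $Ce^{-cn^{1/3}}$. The second follows from $\sum_{z_i=r}N_{is}=(1+\mathbf 1_{r=s})\hat m_{rs}$.

For (ii), split $\xi_{is}=\xi_{is}^<+\xi_{is}^>$ according to whether the neighbour precedes or follows $i$. For fixed $s$, the variables $|\xi_{is}^>|^6/d^3$ are independent. Each of their moments is bounded, by Rosenthal's inequality and $d\ge1$. By the same inequality, the $2a$th central moment of their sum is $O(n^a)$. So the sum is at most $Cn$ with probability $1-O(n^{-a})$. The same holds for $\xi^<$, and Hölder's inequality handles $j<6$. A hub has $2d<d_i\le C\|\xi_i\|$, so $d_i^3\le C\|\xi_i\|^6/d^3$.

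Part (iii) follows from Result 1 and $\|\mathbb EA-ZBZ^T\|\le1$. ∎

The next lemma is standard perturbation theory [11].

**Lemma S.2.** *Let $S$ have rank $k$, with $\sigma_1(S)\le C\sigma_k(S)$, and let $\Pi_S$ project onto its range. Let $\Pi'$ project onto the $k$ leading left singular vectors of $S+H$, and put $t=\|H\|_F/\sigma_k(S)$. Then*

$$\big\|\Pi'-\Pi_S-\operatorname{sym}\big((I-\Pi_S)HS^+\big)\big\|_F\le C\min(t,t^2).$$

*Proof.* Scale so that $\sigma_k(S)=1$. If $t\ge c$, each term is $O(t)$. If $t<c$, write $(S+H)(S+H)^T=SS^T+T$, with $\|T\|_F\le Ct$. Expand the resolvent on a contour enclosing the nonzero eigenvalues of $SS^T$, at distance at least $1/2$ from its spectrum. This gives

$$\Pi'-\Pi_S=\operatorname{sym}\big((I-\Pi_S)T(SS^T)^+\big)+O(t^2).$$

Finally, $(I-\Pi_S)T=(I-\Pi_S)HS^T+O(t^2)$ and $S^T(SS^T)^+=S^+$. ∎

The two summands of the linear term are orthogonal, so its squared Frobenius norm is $2\|(I-\Pi_S)HS^+\|_F^2$.

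**Proof of Proposition 1.** Let $D_n=\operatorname{diag}(n_r)$ and $P_Z=ZD_n^{-1}Z^T$. For the complete graph, the columns of $\mathcal BQ$ are constant on clusters, so they are fixed by $P_Z$. Hence $M=FF^T-2I$, where $F_\alpha=\sqrt{m_\alpha}\,D_n^{-1/2}x_\alpha$.

Let $\Psi(\nu)$ be the leading rank-$k$ spectral projection of $\operatorname{diag}(\nu)M\operatorname{diag}(\nu)$. Let $\Psi_0(\nu)$ project onto the range of $\operatorname{diag}(\nu)F$. Work on the event of Lemma S.1(i). Since $\hat Q\operatorname{diag}(\hat\mu)F=XD_n^{-1/2}$,

$$\Pi=\hat Q\Psi(\mu)\hat Q^T,\qquad\Pi_1=\hat Q\Psi(\hat\mu)\hat Q^T,\qquad\Pi_0=\hat Q\Psi_0(\hat\mu)\hat Q^T.$$

With $u=\nu/\sqrt\rho$ and $t=2/n$, we have

$$d^{-1}\operatorname{diag}(\nu)M\operatorname{diag}(\nu)=\operatorname{diag}(u)(FF^T/n-tI)\operatorname{diag}(u).$$

The matrix $F/\sqrt n$ lies in a compact set of matrices of full column rank. For $u$ in a compact set of positive vectors and small $t$, there is therefore a uniform spectral gap. The spectral projection is then smooth in $(u,F/\sqrt n,t)$. So $\Psi-\Psi_0$ and its derivative in $u$ are $O(1/n)$, which proves the first bound.

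Put $g_\alpha=\mu_\alpha/\hat\mu_\alpha-1$. Lemma S.2, with $S=\operatorname{diag}(\hat\mu)F$ and $H=\operatorname{diag}(g)S$, now gives

$$\Pi-\Pi_1=\hat Q\operatorname{sym}\big((I-\Psi_0(\hat\mu))\operatorname{diag}(g)\Psi_0(\hat\mu)\big)\hat Q^T+O(\|g\|^2+\|g\|/n). \tag{4}$$

Let $v_\alpha=\hat m_\alpha/(m_\alpha B_\alpha)-1$. As in [15], the inequalities $1+v/2-v^2/2\le\sqrt{1+v}\le1+v/2$ yield $\mu_\alpha=\sqrt{B_\alpha}\,(1+O(1/(nd)))$. Thus

$$g_\alpha=-v_\alpha/2+O\big(v_\alpha^2+1/(nd)\big). \tag{5}$$

The second bound follows, since $1/n\le n^{-1/3}d^{-1/2}$. ∎

**Proof of Theorem 3.1.** Work on the event of Lemma S.1. All estimates below are uniform in $y$. Write $\epsilon=\epsilon(y)$, $\eta^2=\epsilon+1/d$ and $\mathcal M=\{i:y_i\ne z_i\}$. Since $\ell(\hat U_y)\le2k$, we may assume that $\eta$ is smaller than a suitable constant.

*Step 1: changing the projection.* For $v\in\mathbb R^E$, (1) and Cauchy–Schwarz give

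$$\|\mathcal B^T\mathcal Bv\|^2\le2\sum_id_i^2\sum_{j\sim i}v_{\{i,j\}}^2 .$$

Treating hubs separately, we obtain

$$\|A_Lv\|^2\le C\big(d^2\|v\|^2+n\|v\|_\infty^2\big). \tag{6}$$

By (3), at most $Cnd\eta^2$ edges change block when $y$ replaces $z$. So each block count changes by a factor $1+O(\eta^2)$. Hence $\|\hat Q_y-\hat Q\|_F\le C\eta$, and the entries of this difference are $O((nd)^{-1/2})$. By (6), $\|A_L(\hat Q_y-\hat Q)\|_F\le Cd\eta$.

*Step 2: signal and noise.* Put $\Sigma=X^TX=\sum_\alpha\hat m_\alpha x_\alpha x_\alpha^T$, whose eigenvalues have order $nd$. Define

$$S=\mathcal B^TP_Z\mathcal B\hat Q=XD_n^{-1}X^T\hat Q .$$

Since $\hat Q\hat Q^TX=X$, the matrix $S$ has the same range as $X$. Its $k$ nonzero singular values have order $d$.

Row $i$ of $\mathcal B\hat Q$ is the image of $N_i$ under a linear map of norm $O((nd)^{-1/2})$, and this map is the same for all vertices of a cluster. So (1) and Lemma S.1 give

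$$\|\mathcal B^T(I-P_Z)\mathcal B\hat Q\|_F^2\le\frac C{nd}\sum_id_i\|\xi_i-\bar\xi_{z_i}\|^2\le Cd .$$

For hubs we used $\|\xi_i\|\le2d_i$. Together with Step 1 and $\|2\hat Q\|_F\le C$, this gives $\|A_L\hat Q_y-S\|_F\le Cd\eta$. Lemma S.2, Proposition 1 and (2) prove (a).

*Step 3: the linear term.* Under the assumptions of (b), $\eta\to0$ uniformly. The same three results give

$$\ell(\hat U_y)^{1/2}=\|(I-\Pi_0)A_L\hat Q_yS^+\|_F+o(\eta).$$

Here $S^+=\hat Q^TX\Lambda$, where

$$\Lambda=\Sigma^{-1}D_n\Sigma^{-1}X^T,\qquad\Lambda\Lambda^T=\frac{\Omega+o(1)}{nd^3}.$$

The matrices $\hat Q_y\hat Q^TX$ and $\mathcal B^TY$ differ entrywise by $O(\eta^2)$. By (6), replacing one by the other changes the norm above by $O(\eta^2)$. Therefore

$$\ell(\hat U_y)^{1/2}=\|(I-\Pi_0)\mathcal B^T(D+A-2I)Y\Lambda\|_F+o(\eta). \tag{7}$$

Let $\Xi_i=\sum_s\xi_{is}(e_{z_i}+e_s)$. Then $(D+A)Z=ZT+\Xi$ for a $k\times k$ matrix $T$ with $\|T\|\le Cd$. Since $(I-\Pi_0)\mathcal B^TZ=0$, we may replace $(D+A-2I)Y$ in (7) by

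$$R'=\Xi+(D+A-2I)(Y-Z).$$

We claim that $R'$ may in turn be replaced by the matrix $R$ with rows

$$R_i=\mathbf 1_{i\notin\mathcal H}\big(\Xi_i+dw_{z_i}(e_{y_i}-e_{z_i})\big).$$

By (1), it suffices to show that $\sum_id_i\|R'_i-R_i\|^2=o(nd^3\eta^2)$. Hubs contribute at most $C\sum_{\mathcal H}d_i^3=O(n)$. For the other rows, we need an unweighted sum of squares that is $o(nd^2\eta^2)$. Let $A'$ be $A$ with the edges meeting $\mathcal H$ deleted. There are three contributions:

- The term involving $D-2I$ gives $C\sum_{\mathcal M}(d_i-2-dw_{z_i})^2\le C\sqrt\epsilon\,nd+o(\epsilon nd^2)$, by Cauchy–Schwarz and Lemma S.1(ii).
- Lemma S.1(iii) gives $\|A'(Y-Z)\|_F^2\le C(\epsilon^2nd^2+\epsilon nd)$.
- A non-hub has at most $2d$ hub neighbours, so $(A-A')(Y-Z)$ contributes at most $Cd\sum_{\mathcal H}d_i\le Cn/d$.

Each is $o(nd^2\eta^2)$, which proves the claim.

*Step 4: the constant.* Lemma S.1 gives

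$$\|R\|_F^2\le Cnd^2\eta^2,\qquad\|Z^TR\|_F\le C\big(n^{2/3}\sqrt d+n/d^2+\epsilon nd\big)=o(nd\eta).$$

It follows that

$$\|\Pi_0\mathcal B^TR\|_F\le\frac{C\|Z^T(D+A)R\|_F}{\sqrt{nd}}\le\frac{C(d\|Z^TR\|_F+\|\Xi\|_F\|R\|_F)}{\sqrt{nd}}=o\big(\sqrt{nd^3}\,\eta\big).$$

So the factor $I-\Pi_0$ can be dropped from (7), and

$$\ell(\hat U_y)=\frac{\operatorname{tr}\big(\Omega R^T(D+A)R\big)}{nd^3}+o(\eta^2). \tag{8}$$

Since $R$ vanishes on hubs,

$$\|R^TAR\|=\|R^TA'R\|\le C\big(\rho\|Z^TR\|_F^2+\sqrt d\,\|R\|_F^2\big)=o(nd^3\eta^2).$$

For $R^TDR$, Hölder's inequality gives $\sum_{\mathcal M}\|\xi_i\|\le Cn\epsilon^{3/4}\sqrt d=o(nd\eta^2)$. In $\sum_id_iR_iR_i^T$, replace $d_i$ by $dw_{z_i}$, discard the cross terms between the two parts of $R_i$, and restore the hub rows. The total error is at most

$$o(d)\|R\|_F^2+C\sum_i\|\xi_i\|^3+Cd^2\sum_{\mathcal M}\|\xi_i\|+Cn=o(nd^3\eta^2).$$

Thus

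$$R^TDR=d\sum_iw_{z_i}\Xi_i\Xi_i^T+nd^3\sum_{r\ne s}\epsilon_{rs}w_r^3(e_r-e_s)(e_r-e_s)^T+o(nd^3\eta^2).$$

The sum $\sum_iw_{z_i}\Xi_i\Xi_i^T$ does not depend on $y$, and its mean is

$$nd\sum_{r,s}\pi_r\pi_sw_rW_{rs}(1-\rho W_{rs})(e_r+e_s)(e_r+e_s)^T+o(nd).$$

Resampling one $A_{ij}$ changes this sum with probability at most $2\rho$. Given that $A_{ij}$ changes, the change in the sum has second moment $O(d)$. By the Efron–Stein inequality, each entry has variance $O(nd^2)$. So the sum equals its mean up to $o_P(nd)$.

Substituting into (8) proves (b), because $\kappa_1/d+\sum\beta_{rs}\epsilon_{rs}\asymp\eta^2$. ∎

From now on we work in the setting of Section 4. Put $C_0=7+2J$. If $T$ is Poisson, or a sum of independent Bernoulli variables, and $\mathbb ET\le d$, then

$$\mathbb E[T\mathbf 1_{T>C_0d}]\le e^{-C_0d}\,\mathbb Ee^{2T}\le e^{-2Jd}. \tag{9}$$

**Proof of Proposition 2.** Let $f_r$ be the mass function of $\mathsf N$ given $\zeta=r$. Given $\mathsf N=x$, both $1-p_\zeta(x)$ and $\|e_\zeta-p(x)\|^2$ have mean $1-\|p(x)\|^2$. Moreover,

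$$\mathbb P[\mathsf N=x]\,(1-\|p(x)\|^2)=\frac{\sum_{r\ne s}\pi_r\pi_sf_r(x)f_s(x)}{\sum_r\pi_rf_r(x)}\asymp\sum_{r\ne s}\min(f_r(x),f_s(x)),$$

since both sides are comparable to the second largest $f_r(x)$.

Fix $r\ne s$. The function of $t$ in the definition of $J$ is strictly concave and vanishes at $0$ and $1$. Let $t\in(0,1)$ be its maximizer and $J_{rs}$ its maximum. Then $f_r^tf_s^{1-t}=e^{-dJ_{rs}}f_*$, where $f_*$ is the product Poisson law with means $d\pi_uW_{ru}^tW_{su}^{1-t}$. With $\phi=\log(f_r/f_s)$,

$$\min(f_r,f_s)=e^{-dJ_{rs}}f_*\min\big(e^{(1-t)\phi},e^{-t\phi}\big).$$

Under $f_*$, the variable $\phi$ has mean zero by the choice of $t$. It is a sum of $\lceil d\rceil$ i.i.d. terms with variance of order one and bounded third moment. By the Berry–Esseen theorem, $\phi$ lies in any unit interval with probability $O(d^{-1/2})$. It lies in a sufficiently long fixed interval about zero with probability at least $d^{-1/2}$. Hence

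$$\sum_x\min(f_r(x),f_s(x))\asymp d^{-1/2}e^{-dJ_{rs}}.$$

This proves the claim for $\mathbb E[1-p_\zeta(\mathsf N)]$, and with (9) it gives $\mathcal E(d)\le C\tau$. For small $c$, the set $\{\|x\|_1<cd\}$ has exponentially small $f_*$-probability. So the lower bound survives its removal, which gives $\mathcal E(d)\ge c\tau$. ∎

We record three elementary properties of $p$. Call $\vartheta$ *$t$-accurate* if each of its coordinates is within a factor $e^{\pm t}$ of the corresponding coordinate of $\vartheta_0$. Since $p_r(x)\propto\pi_re^{-dw_r}\prod_sW_{rs}^{x_s}$, a $t$-accurate $\vartheta$ with $t\le1$ satisfies

$$\Big|\log\frac{p_r(x';\vartheta)}{p_r(x)}\Big|\le C\big(\|x'-x\|_1+t(d+\|x\|_1)\big). \tag{10}$$

Next, if probability vectors $p',p$ have all coordinate ratios in $[e^{-u},e^u]$, then for every $r$,

$$\|p'-p\|_1\le2\sum_{s\ne r}|p'_s-p_s|\le2(e^u-1)(1-p_r). \tag{11}$$

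Finally, there is $\delta>0$ such that, for large $d$,

$$\vartheta\text{ is }\delta\text{-accurate and }\|x-\lambda_r^0\|_\infty\le\delta d\quad\Longrightarrow\quad p_r(x;\vartheta)>\max_{s\ne r}p_s(x;\vartheta). \tag{12}$$

Indeed, up to $O(\delta+1/d)$, the quantity $d^{-1}\log(p_r/p_s)$ is the Kullback–Leibler divergence between two fixed, distinct product Poisson laws.

**Lemma S.3.** *Uniformly on $\Theta(2n^{-1/3})$, with high probability, the pilot labelling has $\epsilon(y)\le2kd^{-3/2}$. After renaming classes, $\hat\vartheta(y)$ is $C(d^{-3/2}+n^{-1/3})$-accurate.*

*Proof.* Work on the event of Lemma S.1. By (i) and (3), any labelling with small error $\epsilon$ has $C(\epsilon+d^{-3}+n^{-1/3})$-accurate parameters. So it suffices to bound $\epsilon(y)$.

We first treat $y^0$, by the argument of [13]. Since $\bar d\asymp d\to\infty$, the trimmed set contains $\mathcal H$ and has at most $n/d$ vertices. By Lemma S.1(iii), the rank-$k$ approximation is within $C\sqrt d$ of $ZBZ^T$ in Frobenius norm. The same then holds for the matrix of fitted $k$-means centres. Distinct rows of $ZBZ^T$ are at distance at least $cd/\sqrt n$. So all but $Cn/d$ vertices have a fitted centre within a third of this distance of their true row. Every cluster contains such a vertex, and there are only $k$ centres. Hence $\epsilon(y^0)\le C/d$.

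Put $u=\lceil nd^{-3/2}\rceil$. Fix a labelling $y'$ within Hamming distance $Cn/d$ of $z$, a class $s$, and a set $T$ of $u$ vertices. Bernstein's inequality gives

$$\mathbb P\Big[\Big|\sum_{i\in T}((A-\mathbb EA)Y')_{is}\Big|>\delta du/2\Big]\le2e^{-cdu}.$$

There are at most $\exp(C(n/d+u)\log d)=e^{o(du)}$ choices of $(y',s,T)$, and $du\ge n/\sqrt d\ge\sqrt n$. So with high probability none of these events occurs.

Take $y'=y^0$ and treat the two signs separately. At most $2k(u-1)\le2knd^{-3/2}$ vertices have $\|((A-\mathbb EA)Y^0)_i\|_\infty>\delta d/2$. Since $((\mathbb EA)Y^0)_i=\lambda^0_{z_i}+o(d)$, (12) shows that all other vertices are labelled correctly. ∎

Lemma S.3 applies to $G$ and to each $G-i$. Say that a pilot *succeeds* if its conclusions hold. Let $Z^\circ$ be defined like $\tilde Z$, but with each $y^{(i)}$ aligned to $z$. This alignment depends only on $z$ and $G-i$. With high probability all $n+1$ pilots succeed. Since the clusters have linear size, $\tilde Z$ and $Z^\circ$ then differ by a single column permutation. This does not affect $\tilde\Pi=\tilde U\tilde U^T$.

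Define

$$\chi_i=\mathbf 1_{d_i\le C_0d},\qquad\Delta_i=\chi_i\big(e_{z_i}-p(N_i)\big),\qquad q_i=\chi_i\big(1-p_{z_i}(N_i)\big),\qquad\bar q=\frac1n\sum_iq_i .$$

Note that $\|\Delta_i\|\le\sqrt2\,q_i$.

**Lemma S.4.** *If $d\le\log^3n$, then uniformly on $\Theta_n$:*

*(i) $\mathbb E\bar q\le C\tau$ and $\mathbb E\bar q^{\,2}=o(\tau)$;*

*(ii) $(nd)^{-1}\mathbb E\|\mathcal B^T\Delta\Gamma^{-1/2}\|_F^2=(1+o(1))\mathcal E(d)$;*

*(iii) $(nd)^{-1}\mathbb E\|\mathcal B^T(Z-Z^\circ-\Delta)\|_F^2=o(\mathcal R_n)$.*

*Proof.* The coordinates of $N_i$ are independent binomials. For $\|x\|_1\le C_0d$, direct comparison of mass functions gives

$$\mathbb P[N_i=x]=f_{z_i}(x)\exp\big(O(dn^{-1/3}+d^2/n)\big)=(1+o(1))f_{z_i}(x). \tag{13}$$

So $\mathbb Eq_i\le C\tau$ by Proposition 2.

For $i\ne j$, let $q_i^0,q_j^0$ be the values obtained by setting $A_{ij}=0$. The variables $q_i^0,q_j^0,A_{ij}$ are independent. Also $q_i\le Cq_i^0$ by (10), and $(1-\rho)\mathbb Eq_i^0\le\mathbb Eq_i$. Therefore

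$$\mathbb E[q_iq_j]\le C\tau^2,\qquad\mathbb E[A_{ij}q_iq_j]\le C\rho\tau^2 .$$

The first bound gives $\mathbb E\bar q^{\,2}\le C(\tau/n+\tau^2)$, proving (i). By the second, the left side of (ii) equals

$$\frac1{nd}\sum_i\mathbb E[d_i\Delta_i^T\Gamma^{-1}\Delta_i]+O(\tau^2).$$

Now (ii) follows from (13), (9) and Proposition 2.

For (iii), apply (1). By (9), the terms with $\chi_i=0$ contribute $o(\tau)$. Failed pilots contribute $o(n^{-2})=o(\mathcal R_n)$. It remains to show that, conditionally on any $G-i$ with a successful pilot,

$$\mathbb E\big[\chi_i\|Z_i^\circ-p(N_i)\|_1\big]=o(\tau). \tag{14}$$

The edges at $i$ are independent of $G-i$. Let $b$ count the neighbours of $i$ that $y^{(i)}$ mislabels. It is a sum of independent Bernoulli variables with total mean $O(d^{-1/2})$. So $\mathbb P[b=0]\to1$, and $\mathbb Ee^{Cb}\to1$ for each fixed $C$. The estimated parameters are $o(1/d)$-accurate, and $\|\hat N_i-N_i\|_1\le2b$. By (10) and (11),

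$$\chi_i\|Z_i^\circ-p(N_i)\|_1\le2\big(e^{Cb+o(1)}-1\big)q_i .$$

Let $q_i'$ be the value of $q_i$ after deleting those $b$ edges. It is independent of $b$, and it satisfies $q_i\le e^{Cb}q_i'$ and $\mathbb P[b=0]\,\mathbb Eq_i'\le\mathbb Eq_i\le C\tau$. So the left side of (14) is at most

$$C\tau\,\mathbb E\big[(e^{Cb+o(1)}-1)e^{Cb}\big]=o(\tau).\qquad∎$$

Both halves of Theorem 4.3 follow from a single expansion of the error. Let $\Psi_*$ project onto the range of the matrix with rows $\sqrt{\omega_\alpha}\,x_\alpha$. Its diagonal entries are the $\psi_\alpha$. Define

$$h_\alpha=-\frac{\hat m_\alpha-m_\alpha B_\alpha}{2nd\,\omega_\alpha},\qquad V_0=\hat Q\operatorname{sym}\big((I-\Psi_*)\operatorname{diag}(h)\Psi_*\big)\hat Q^T,$$

$$V_1=\frac{\mathbf 1_{d\le\log^3n}}{nd}\operatorname{sym}\big(\mathcal B^T\Delta\Gamma^{-1}X^T\big),\qquad V=V_0+V_1 .$$

Call a random matrix *negligible* if its expected squared Frobenius norm is $o(\mathcal R_n)$, uniformly on $\Theta_n$.

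**Lemma S.5.** *The matrices $\Pi-\Pi_1-V_0$ and $\Pi-\tilde\Pi-V$ are negligible. Uniformly on $\Theta_n$,*

$$\mathbb E\|V_0\|_F^2=(2+o(1))\frac{\kappa_2}{nd},\qquad\mathbb E\|V\|_F^2=(2+o(1))\mathcal R_n,\qquad\mathbb E\|V\|_F^4=o(\mathcal R_n).$$

*Moreover, $\mathbb E\|\Pi-\Pi_1-V_0\|_F^2$ and $\mathbb E\|V_0\|_F^4$ are $o(1/(nd))$.*

*Proof.* These matrices always have norm $O(n)$, and $\mathcal R_n\ge c/(nd)\ge c/n^2$. We may therefore restrict to high-probability events. In particular, we assume the conclusions of Lemma S.1 and the success of all pilots.

*The term $V_0$.* The $h_\alpha$ are independent and centred, with

$$\mathbb Eh_\alpha^2=(1+o(1))\frac{1-\rho W_\alpha}{4nd\,\omega_\alpha},\qquad\mathbb Eh_\alpha^4=O((nd)^{-2}).$$

The coefficient of $h_\alpha$ in $(I-\Psi_*)\operatorname{diag}(h)\Psi_*$ has squared Frobenius norm $\psi_\alpha(1-\psi_\alpha)$. This gives both moments of $V_0$. By (5), $g_\alpha=(1+o(1))h_\alpha+O(1/(nd))$. Also $\Psi_0(\hat\mu)=\Psi_*+o(1)$. So (4) gives the bound on $\Pi-\Pi_1-V_0$.

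*The term $V_1$.* Suppose $d\le\log^3n$. By (1), the truncation in $\Delta$, and $\|(\mathcal B\hat Q)_i\|\le Cd_i/\sqrt{nd}$,

$$\|\mathcal B^T\Delta\|_F^2\le Cnd\,\bar q,\qquad\|\Pi_0\mathcal B^T\Delta\|_F\le\|\hat Q^T\mathcal B^T\Delta\|_F\le C\sqrt{nd}\,\bar q . \tag{15}$$

Recall that $\Sigma=nd(\Gamma+o(1))$. By (15) and Lemma S.4(i),

$$V_1-\operatorname{sym}\big((I-\Pi_0)\mathcal B^T\Delta\Sigma^{-1}X^T\big)\quad\text{is negligible.} \tag{16}$$

The second matrix in (16) has squared norm $2\|\mathcal B^T\Delta\Sigma^{-1/2}\|_F^2+O(\bar q^{\,2})$. So Lemma S.4(ii) gives

$$\mathbb E\|V_1\|_F^2=2\mathcal E(d)+o(\mathcal R_n).$$

This also holds when $d>\log^3n$, since then $\tau=o(1/(nd))$.

When $V_1\neq0$, (15) gives $\|V_1\|_F^4\le C\bar q^{\,2}$ and

$$|\operatorname{tr}(V_0V_1)|\le\|V_0\|_F\|\hat Q^TV_1\hat Q\|_F\le C\|V_0\|_F\,\bar q .$$

Both have expectation $o(\mathcal R_n)$ by Lemma S.4(i). This proves the claims on the moments of $V$.

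*The estimator.* It remains to show that $\Pi_1-\tilde\Pi-V_1$ is negligible. Since $\bar d\asymp d$, the first branch in Definition 4.2 is used only if $d\le\log^3n$. The second is used only if $d\ge\log^{3/2}n$. It suffices to treat each branch throughout its range.

Let $d\ge\log^{3/2}n$. Given $G-i$ with a successful pilot, each coordinate of $\hat N_i$ is a sum of independent Bernoulli variables, and $\hat N_i$ has mean $\lambda^0_{z_i}+o(d)$. By Bernstein's inequality and (12), vertex $i$ is mislabelled with probability at most $Ce^{-cd}$. So with high probability $\hat z$ equals $z$ up to renaming, and the second branch returns $\Pi_1$. In this range $\tau=o(1/(nd))$, so $V_1$ is negligible.

Let $d\le\log^3n$. Then $\Pi_1-\Pi_0=O(1/n)$ is negligible. Apply Lemma S.2 with $S=X$ and

$$H=\mathcal B^T(Z^\circ-Z)=-\mathcal B^T\Delta+H'.$$

Put $t_1=\|\mathcal B^T\Delta\|_F/\sigma_k(X)$ and $t_2=\|H'\|_F/\sigma_k(X)$. For $t\le t_1+t_2$ we have $\min(t,t^2)\le4t_1^2+2t_2$. So the first branch satisfies

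$$\Pi_0-\tilde\Pi=\operatorname{sym}\big((I-\Pi_0)\mathcal B^T\Delta\Sigma^{-1}X^T\big)+O(\bar q+t_2).$$

The remainder is negligible by Lemma S.4(i) and (iii), and (16) completes the proof. ∎

**Proof of Theorem 4.3.** *The risk of $\tilde U$.* Let $\ell_0=\frac12\|\Pi-\tilde\Pi\|_F^2\le k$. Lemma S.5 gives $\mathbb E\ell_0=(1+o(1))\mathcal R_n$. According to which of $\|V\|_F$ and $\|\Pi-\tilde\Pi-V\|_F$ is larger,

$$\ell_0^2\le4\|V\|_F^4+2k\|\Pi-\tilde\Pi-V\|_F^2 .$$

So $\mathbb E\ell_0^2=o(\mathcal R_n)$, and (2) gives $\mathbb E\ell(\tilde U)=(1+o(1))\mathcal R_n$.

*The lower bound.* We exhibit a prior under which $\tilde\Pi$ is asymptotically the posterior mean of $\Pi$. Draw the $z_i$ independently from $\pi$. Independently, put $B_\alpha=\rho(W_\alpha+n^{-1/3}u_\alpha)$, where the $u_\alpha$ are independent with density $\frac{15}{16}(1-u^2)^2$ on $[-1,1]$. Expectations now include the prior.

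By Hoeffding's inequality, $(z,B)\notin\Theta_n$ with probability at most $2ke^{-2n^{1/3}}$. On that event we keep the formulas for $V_0$ and $V_1$, which remain polynomially bounded. The event thus contributes nothing to first order, and Lemma S.5 holds under the prior. We show that

$$\mathbb E\big\|\mathbb E[V\mid G]\big\|_F^2=o(\mathcal R_n). \tag{17}$$

For $V_0$ we use the integration by parts behind the van Trees inequality [9]. Let $\varphi$ be the prior density of $B_\alpha$. Its Fisher information is $O(n^{2/3}/\rho^2)$. Given $(G,z)$, the density of $B_\alpha$ is proportional to $\varphi(b)b^{\hat m_\alpha}(1-b)^{m_\alpha-\hat m_\alpha}$. Since $\varphi$ vanishes at the ends of its support,

$$\mathbb E[\hat m_\alpha-m_\alpha B_\alpha\mid G,z]=-\mathbb E\Big[1-2B_\alpha+B_\alpha(1-B_\alpha)\frac{\varphi'(B_\alpha)}{\varphi(B_\alpha)}\ \Big|\ G,z\Big].$$

The right side has second moment $O(n^{2/3})$. As $\hat Q$ is a function of $(G,z)$,

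$$\mathbb E\big\|\mathbb E[V_0\mid G,z]\big\|_F^2=O\big(n^{2/3}/(nd)^2\big)=o(1/(nd)). \tag{18}$$

By Jensen's inequality, the same bound holds when we condition on $G$ alone.

For $V_1$ we may assume $d\le\log^3n$. Let $p_i^*$ be the conditional law of $z_i$ given $G$, $B$ and the other labels $z_{-i}$. With $n_s^{(i)}=\#\{j\ne i:z_j=s\}$,

$$p^*_{ir}\propto\pi_r\prod_sB_{rs}^{N_{is}}(1-B_{rs})^{n_s^{(i)}-N_{is}} .$$

On $\Theta_n$, when $\chi_i=1$, we have $\log(p^*_{ir}/p_r(N_i))=O(dn^{-1/3}+d^2/n)=o(1)$. Put $\Delta'_i=\chi_i(p_i^*-p(N_i))$. By (11), $\|\Delta_i'\|=o(1)q_i$ on $\Theta_n$.

The vector $\Delta_i-\Delta'_i=\chi_i(e_{z_i}-p_i^*)$ has mean zero given $(G,B,z_{-i})$. So every off-diagonal entry of $(\Delta-\Delta')\Gamma^{-1}Z^T$ has mean zero given $G$. Let $\mathcal D$ be the diagonal part of this matrix. Since $X^T=Z^T\mathcal B$,

$$\mathbb E[V_1\mid G]=\frac1{nd}\,\mathbb E\big[\operatorname{sym}\big(\mathcal B^T\Delta'\Gamma^{-1}X^T+\mathcal B^T\mathcal D\mathcal B\big)\ \big|\ G\big].$$

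On $\Theta_n$ and the event of Lemma S.1,

$$\frac{\|\mathcal B^T\Delta'\Gamma^{-1}X^T\|_F^2}{(nd)^2}=o(1)\,\bar q,\qquad\frac{\|\mathcal B^T\mathcal D\mathcal B\|_F}{nd}\le\frac1{nd}\sum_id_i|\mathcal D_{ii}|\le C\bar q .$$

Both quantities are polynomially bounded elsewhere. Jensen's inequality and Lemma S.4(i) complete the proof of (17).

By (17) and Lemma S.5, $\mathbb E\|\mathbb E[\Pi-\tilde\Pi\mid G]\|_F^2=o(\mathcal R_n)$. Let $U'$ be any estimator, with projection $\Pi'$ as in (2). Both $\Pi'$ and $\tilde\Pi$ are functions of $G$, so

$$\begin{aligned}\mathbb E\|\Pi-\Pi'\|_F^2&\ge\mathbb E\big\|\Pi-\mathbb E[\Pi\mid G]\big\|_F^2\\&=\mathbb E\|\Pi-\tilde\Pi\|_F^2-\mathbb E\big\|\mathbb E[\Pi-\tilde\Pi\mid G]\big\|_F^2=(2+o(1))\mathcal R_n .\end{aligned}$$

By (2),

$$\sup_{\Theta_n}\mathbb E_{z,B}\,\ell(U')\ge\tfrac12\mathbb E\|\Pi-\Pi'\|_F^2-k\,\mathbb P[\Theta_n^c]\ge(1-o(1))\mathcal R_n .$$

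*Known labels.* Repeat both arguments with $\Pi_1$, $V_0$ and $(G,z)$ in place of $\tilde\Pi$, $V$ and $G$. The last sentence of Lemma S.5 and (18) show that all remainders are $o(1/(nd))$. ∎

**Proof of Corollary 1.** By Proposition 2, $\mathcal R_n\asymp1/(nd)+d^{-1/2}e^{-Jd}$. This is $O(n^{-c})$ for some $c>0$ exactly when $\liminf d/\log n>0$. In that case Markov's inequality shows that $\tilde U$ is signal-preserving.

Conversely, suppose an estimator is signal-preserving uniformly on $\Theta_n$. By (2) it remains so after orthonormalizing its columns, and its loss is then at most $2k$. Its risk is therefore $O(n^{-c})$, and Theorem 4.3 forces $\mathcal R_n=O(n^{-c})$. This proves (a).

Part (b) follows from the two parts of Theorem 3.1 with $y=z$. For (c), the two minimax risks are asymptotically equal exactly when $nd\,\tau=n\sqrt d\,e^{-Jd}\to0$. ∎
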